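\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{{\rm E}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}

\title{Stein factorizations and a Berry--Esseen theorem\\ for Fisher information distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S=X_1+\dots+X_n$ be a sum of independent centered random vectors in $\R^d$, with $\Cov(S)=\Id$. Suppose that the summands can be split into three groups whose sums have Fisher information matrix at most $\kappa\,\Id$. We prove that the Fisher information distance from $S$ to the Gaussian is at most $96\kappa^2\sum_i\E|X_i|^4$. No Poincar\'e inequality or Stein kernel is needed. For bounded $\kappa$ this order is attained in every dimension, and the exponent of $\kappa$ cannot be lowered. Under the analogous assumption, the same bound holds for discrete Fisher information distances of sums of integer-valued variables.
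\end{abstract}

\section{Foreword and notations}

Our aim is to estimate Fisher information distances of sums of independent variables in terms of the moments of the summands. In \cite{LS12}, Ley and Swan obtain the scaled Fisher information of \cite{KHJ05} and the discrete Fisher information of \cite{JM87,BJKM10} by factorizing Stein operators, and deduce that both control the total variation distance to a Poisson law. To apply such inequalities one must bound the information distance itself. The usual tool, subadditivity, says that a sum is no further from the target than its summands are on average. It does not say that the sum is closer. We prove a Berry--Esseen theorem which measures this gain, by an argument that also applies to a Gaussian target in any dimension.

The Gaussian statement (Theorem~\ref{th:cont}) is as follows. Let $X_1,\dots,X_n$ be independent and centered in $\R^d$, let their sum $S$ have identity covariance, and put $L_4=\sum_i\E|X_i|^4$. Suppose that the summands can be split into three groups whose sums have Fisher information matrix at most $\kappa\,\Id$. Then the Fisher information distance, the relative entropy and the total variation distance between $S$ and a standard Gaussian vector $Z$ satisfy
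\begin{equation}\label{eq:main}
J(S)\le 96\,\kappa^2L_4,\qquad D(S)\le 144\,\kappa L_4,\qquad d_{TV}(S,Z)\le 9\sqrt{\kappa L_4}.
\end{equation}
For normalized sums of i.i.d.\ isotropic vectors with bounded Fisher information matrix and fourth moment $O(d^2)$, this gives $J(S)=O(d^2/n)$ and $d_{TV}(S,Z)=O(d/\sqrt n)$. Neither rate can be improved in that class, and none of the exponents of $\kappa$ in \eqref{eq:main} can be lowered (Examples~\ref{ex:dim} and~\ref{ex:kappa}). Theorem~\ref{th:disc} is the analog of the first inequality on $\Z$.

Explicit rates in Fisher information go back to \cite{JB04,ABBN04}, where the summands satisfy a Poincar\'e inequality. That assumption forces exponential tails and excludes gaps in the support. Dung \cite{D22} replaces it by integrability conditions on Stein kernels. Under moment assumptions, the closest results are two one-dimensional theorems of Bobkov, Chistyakov and G\"otze. In \cite{BCGa} they expand $J(S)$ asymptotically for a fixed i.i.d.\ sequence, which yields the rate $1/n$ when the fourth moment and the Fisher information of some partial sum are finite. In \cite{BCGb} they bound the weaker distance $D(S)$ by a multiple of $L_4$, for summands whose entropic distances to normality are bounded. See also \cite{DT25} for total variation on the line and \cite{GK21} for the entropy of lattice sums. Information bounds with explicit dependence on $d$ are given in \cite{CFP19,EMZ20,DWX26,M26} under a Poincar\'e inequality or log-concavity; under those assumptions the power of $d$ can be smaller than ours. To our knowledge, the first inequality in \eqref{eq:main} is new even for $d=1$.

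The proof uses three known ideas. We resample one summand at a time, as in Stein's exchangeable pairs \cite{S86} and in the Wasserstein bounds of \cite{Bo20}. We exploit the smoothness of the remaining summands, as in \cite{BX99}. And we move an unwanted derivative onto an independent summand, as in \cite{NPS14,LNP15,D22}. The difficulty is that resampling evaluates the test function at points where $S$ may have little or no mass, whereas Fisher information only gives control of its $L^2$ norm under the law of $S$. We resolve this by replacing the density of one group with its \emph{minimum along the resampling step}. This yields an exact Stein identity with two small error terms, and then a factorization of the score of $S$.

Throughout, $X_1,\dots,X_n$ are independent, $S$ is their sum, and $S_A=\sum_{i\in A}X_i$. We take an independent copy $(X_i')$ of $(X_i)$ and put $U_i=X_i'-X_i$. When $\Cov(S)=\sigma^2\Id$ we write
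\[
L_4=\frac1{\sigma^4}\sum_i\E|X_i-\E X_i|^4,\qquad
\Lambda(\kappa)=\frac1{\sigma^2}\sum_i\E\Big[|U_i|^2\min\Big(1,\frac{4\kappa|U_i|^2}{\sigma^2}\Big)\Big].
\]
Expanding the square of $|U_i|^2$ gives $\E|U_i|^4\le8\,\E|X_i-\E X_i|^4$, so that
\begin{equation}\label{eq:LL}
\Lambda(\kappa)\le32\,\kappa L_4 .
\end{equation}
We denote by $\|\cdot\|_2$ the $L^2$ norm of a random variable, by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{HS}$ the Hilbert--Schmidt product and norm, and by $\preceq$ the usual order on symmetric matrices. The letters $C$ and $c$ stand for positive absolute constants, and $\N=\{0,1,\dots\}$.

\section{First factorization: integer-valued summands}\label{sec:disc}

Fix $\theta\in[0,1]$ and let $B$ be a Bernoulli$(\theta)$ variable independent of everything else. If $X$ has mass function $q$ on $\Z$, then $X+B$ has mass function $q_\theta(x)=(1-\theta)q(x)+\theta q(x-1)$. The score and Fisher information of this parametric family are
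\[
\rho_X(x)=\frac{q(x-1)-q(x)}{q_\theta(x)},\qquad I_\theta(X)=\sum_x\frac{(q(x-1)-q(x))^2}{q_\theta(x)},
\]
with $0/0=0$ and $a/0=\infty$ for $a>0$. Let $\Delta f(x)=f(x+1)-f(x)$. If $I_\theta(X)<\infty$, summation by parts gives the Stein identity
\begin{equation}\label{eq:stein}
\E[\Delta f(X)]=\E[\rho_X(X+B)f(X+B)]\quad\text{for all bounded }f.
\end{equation}
It follows that $\rho_{X+Y}(X+Y+B)=\E[\rho_X(X+B)\mid X+Y+B]$ for $Y$ independent of $X$. In particular $I_\theta(X+Y)\le I_\theta(X)$.

Suppose also that $v=\Var(X+B)$ is finite and positive. Taking $f=1$, and then truncations of the identity function, in \eqref{eq:stein} shows that the score has mean zero and covariance one with $X+B$. Its distance from a linear function is therefore
\begin{equation}\label{eq:Jtheta}
J_\theta(X):=\frac1v\,\big\|v\rho_X(X+B)-(X+B-\E[X+B])\big\|_2^2=vI_\theta(X)-1 .
\end{equation}

\begin{example}\label{ex:theta} Two values of $\theta$ are of particular interest.
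\begin{enumerate}
\item The functional $I_0$ is the discrete Fisher information of \cite{JM87}, and $J_0$ vanishes at translated Poisson laws. Averaging the projection identity above over $m$ i.i.d.\ summands gives $I_0(X_1+\dots+X_m)\le I_0(X_1)/m$, as in \cite{K01}.
\item The functional $I_{1/2}$ is always finite, and $J_{1/2}$ vanishes at translates of ${\rm Bin}(m,1/2)$, for which $I_{1/2}=4/(m+1)$. Put $\vartheta_i=\sum_x\min({\rm P}(X_i=x),{\rm P}(X_i=x+1))$. By the Bernoulli part decomposition \cite{DM95}, the law of $S_A$ is a mixture of translates of ${\rm Bin}(N,1/2)$, where $N$ is a sum of independent Bernoulli$(\vartheta_i)$ variables, $i\in A$. Since $I_{1/2}$ is convex in $q$,
\begin{equation}\label{eq:bern}
I_{1/2}(S_A)\le\E\frac4{N+1}=4\int_0^1\prod_{i\in A}(1-t\vartheta_i)\,dt\le\frac4{\sum_{i\in A}\vartheta_i}.
\end{equation}
\end{enumerate}
\end{example}

Since $q_\theta(x)\le(\sqrt{q(x)}+\sqrt{q(x-1)})^2$, we have for every $\theta$
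\begin{equation}\label{eq:hell}
\sum_x(\Delta\sqrt q(x))^2\le I_\theta(X).
\end{equation}
The main step needs only the left-hand side of \eqref{eq:hell}.

\begin{proposition}[Approximate Stein identity]\label{pr:disc}
Let $W=S_A$ be a sum of independent integer-valued variables with finite variances. Let $Y$ be independent of $(X_i,X_i')_{i\in A}$, with a mass function $p$ on $\Z$ such that $\sum_y(\Delta\sqrt p(y))^2\le\gamma$. Put $\ell=\sum_{i\in A}\E[U_i^2\min(1,4\gamma U_i^2)]$. There are functions $\alpha$ and $\beta$ of $Y$ and $(U_i)_{i\in A}$ such that, for all bounded $f$,
\begin{multline}\label{eq:approx}
\Var(W)\,\E[\Delta f(W+Y)]-\E[(W-\E W)f(W+Y+B)]\\
=\E[\alpha\,\Delta f(W+Y)]+\E[\beta f(W+Y+B)],
\end{multline}
and
\begin{equation}\label{eq:ab}
\E\alpha^2\le\Big(\frac{\Var(W)}2+\frac1{8\gamma}\Big)\ell,\qquad \E\beta^2\le\ell .
\end{equation}
\end{proposition}

\begin{proof}
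For an integer $u\ge1$ set
\[
m_u(y)=\min_{0\le t\le u}p(y+t)\quad\text{if }4\gamma u^2\le1,\qquad m_u=0\quad\text{otherwise}.
\]
In both cases
\begin{equation}\label{eq:dom}
m_u(y-s)\le p(y)\qquad(y\in\Z,\ 0\le s\le u).
\end{equation}
On the support of $p$ we may thus define two functions with values in $[0,1]$,
\[
\chi_u(y)=\frac{m_u(y)}{p(y)},\qquad w_u(y)=\frac1u\sum_{t=0}^{u-1}\frac{\E[m_u(y-t-B)]}{p(y)}.
\]
We claim that
\begin{equation}\label{eq:cut}
\max\big(\E(1-\chi_u(Y))^2,\ \E(1-w_u(Y))^2\big)\le\min(1,4\gamma u^2).
\end{equation}
Only the case $4\gamma u^2\le1$ needs proof. For $0\le s\le u$, the minimum defining $m_u(y-s)$ is over an interval containing $y$, so
\[
0\le\sqrt{p(y)}-\sqrt{m_u(y-s)}\le\sum_{k=0}^{u-1}|\Delta\sqrt p(y-s+k)|.
\]
The right-hand side has norm at most $u\sqrt\gamma$ in $\ell^2(\Z)$. Also $(a-b)^2/a\le4(\sqrt a-\sqrt b)^2$ for $0\le b\le a$. Hence $\E(1-m_u(Y-s)/p(Y))^2\le4\gamma u^2$, and \eqref{eq:cut} follows by convexity.

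Now fix $i\in A$ and write $U=U_i$, with positive part $U^+$. Below, a term with a vanishing factor $U$ or $U^+$ is read as zero. Exchanging $X_i$ and $X_i'$ shows that $(W,U)$ and $(W+U,-U)$ have the same law. Applying this on the event $U<0$, we get
\begin{align*}
-\E[U\chi_{|U|}(Y)f(W+Y+B)]
&=\E\Big[U^+\sum_ym_U(y)\big(f(W+U+y+B)-f(W+y+B)\big)\Big]\\
&=\E\Big[U^+\sum_{t=0}^{U-1}\sum_zm_U(z-t-B)\,\Delta f(W+z)\Big]\\
&=\E[(U^+)^2w_U(Y)\,\Delta f(W+Y)].
\end{align*}
The last line is valid because, by \eqref{eq:dom}, the terms with $p(z)=0$ vanish. Moreover
\[
\E[(W-\E W)f(W+Y+B)]=-\sum_{i\in A}\E[U_if(W+Y+B)].
\]
Summing over $i$ therefore gives \eqref{eq:approx} with
\[
\alpha=\Var(W)-\sum_{i\in A}(U_i^+)^2w_{U_i}(Y),\qquad
\beta=\sum_{i\in A}U_i\big(1-\chi_{|U_i|}(Y)\big).
\]

Given $Y$, the terms of $\beta$ are independent and symmetric, so \eqref{eq:cut} gives $\E\beta^2\le\ell$. Since $\sum_{i\in A}\E(U_i^+)^2=\Var(W)$, the Cauchy--Schwarz inequality gives
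\[
\E[\alpha\mid Y]^2\le\Var(W)\sum_{i\in A}\E\big[(U_i^+)^2(1-w_{U_i}(Y))^2\mid Y\big].
\]
By \eqref{eq:cut} and the symmetry of $U_i$, this has expectation at most $\Var(W)\ell/2$. Finally, by conditional independence,
\[
\Var(\alpha\mid Y)\le\sum_{i\in A}\E\big[(U_i^+)^4\,\mathbb I_{\{4\gamma U_i^2\le1\}}\big]\le\frac{\ell}{8\gamma}.\qedhere
\]
\end{proof}

A third group of summands removes the difference operator from the error term.

\begin{theorem}[Discrete Berry--Esseen bound]\label{th:disc}
Let $X_1,\dots,X_n$ be independent and integer-valued, with $0<\sigma^2=\Var(S)<\infty$. Let $\theta\in[0,1]$ and $\kappa\ge3$. Suppose that $\{1,\dots,n\}$ has a partition $A_1,A_2,A_3$ with $\sigma^2I_\theta(S_{A_k})\le\kappa$ for each $k$. Then
\[
J_\theta(S)\le3\kappa\Lambda(\kappa)\le96\,\kappa^2L_4 .
\]
\end{theorem}

\begin{proof}
Fix $k$, put $W=S_{A_k}$, and call the other two group sums $Y$ and $V$. By \eqref{eq:hell}, Proposition~\ref{pr:disc} applies with $\gamma=\kappa/\sigma^2$. Write $\ell_k$ for the corresponding $\ell$, so that $\ell_1+\ell_2+\ell_3=\sigma^2\Lambda(\kappa)$.

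Condition on $V$ and use \eqref{eq:approx} for $f(\cdot+V)$. Then apply \eqref{eq:stein} to $V$, conditionally on $(\alpha,W,Y)$. We obtain
\[
\Var(W)\E[\Delta f(S)]-\E[(W-\E W)f(S+B)]=\E[R_kf(S+B)],\qquad R_k=\alpha\rho_V(V+B)+\beta .
\]
The score $\rho_V(V+B)$ is centered and independent of $(\alpha,\beta)$. Hence, by \eqref{eq:ab},
\[
\E R_k^2\le\gamma\,\E\alpha^2+\E\beta^2\le\Big(\frac\kappa2+\frac98\Big)\ell_k\le\kappa\ell_k .
\]
Add the three identities, and use $\theta(1-\theta)\E[\Delta f(S)]=\E[(B-\theta)f(S+B)]$ together with \eqref{eq:stein} for $S$. As $f$ is arbitrary, we reach the factorization
\begin{equation}\label{eq:fact}
v\rho_S(S+B)-(S+B-\E[S+B])=\E[R_1+R_2+R_3\mid S+B],
\end{equation}
where $v=\sigma^2+\theta(1-\theta)$. By \eqref{eq:Jtheta}, $vJ_\theta(S)\le3\sum_k\E R_k^2\le3\kappa\sigma^2\Lambda(\kappa)$. We conclude with $v\ge\sigma^2$ and \eqref{eq:LL}.
\end{proof}

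\begin{remark}
Let the $X_i$ be i.i.d.\ with a fixed law of maximal span one. Some partial sum then charges two consecutive integers, so by \eqref{eq:bern} the hypothesis holds for $\theta=1/2$ and all large $n$, with $\kappa$ independent of $n$. Thus $J_{1/2}(S)\to0$ if the variance is finite, and $J_{1/2}(S)=O(1/n)$ if the fourth moment is finite. No other assumption is needed.
\end{remark}

\section{A second factorization: summands in $\R^d$}\label{sec:cont}

Let $X$ have a density $p$ on $\R^d$ with $\sqrt p\in H^1(\R^d)$. Its score is $\rho_X=-\nabla p/p$ and its Fisher information matrix is $I(X)=\E[\rho_X(X)\rho_X(X)^T]$. The score is centered, and $\E[\nabla f(X)]=\E[\rho_X(X)f(X)]$ for $f\in C_c^\infty$. If $X$ is centered with identity covariance, we put
\[
J(X)=\E|\rho_X(X)-X|^2=\tr I(X)-d
\]
and write $D(X)$ for its relative entropy with respect to a standard Gaussian vector $Z$.

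We use the following standard facts (see \cite{B86,J04,NPS14}). The Cram\'er--Rao bound is $I(X)\succeq\Cov(X)^{-1}$. Adding an independent vector does not increase $I$. For positive definite matrices $Q_i$, Stam's inequality states that
\begin{equation}\label{eq:stam}
I(X_i)\preceq Q_i^{-1}\text{ for all }i\in A\quad\Longrightarrow\quad I(S_A)\preceq\Big(\sum_{i\in A}Q_i\Big)^{-1};
\end{equation}
it follows by projecting $\sum_{i\in A}Q_i\rho_{X_i}(X_i)$ on functions of $S_A$. Finally, with $Z$ independent of $X$, the Pinsker and logarithmic Sobolev inequalities and de Bruijn's identity read
\begin{equation}\label{eq:chain}
4\,d_{TV}(X,Z)^2\le2D(X)\le J(X),\qquad D(X)=\int_0^1J(\sqrt t\,X+\sqrt{1-t}\,Z)\,\frac{dt}{2t}.
\end{equation}

The minimum in Proposition~\ref{pr:disc} is now taken along a segment. This is why the dimension does not enter the constants.

\begin{proposition}\label{pr:cont}
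Let $W=S_A$ be a sum of independent centered vectors, with covariance $\Sigma\preceq\Id$. Let $Y$ be independent of $(X_i,X_i')_{i\in A}$, with a positive $C^1$ density $p$ and $I(Y)\preceq\kappa\,\Id$. Put $\ell=\sum_{i\in A}\E[|U_i|^2\min(1,4\kappa|U_i|^2)]$. There are a symmetric matrix $\alpha$ and a vector $\beta$, both functions of $Y$ and $(U_i)_{i\in A}$, such that for all $F\in C_c^\infty(\R^d,\R^d)$
\begin{equation}\label{eq:approx2}
\E\big[\langle\Sigma,\nabla F(W+Y)\rangle-W\cdot F(W+Y)\big]
=\E\big[\langle\alpha,\nabla F(W+Y)\rangle+\beta\cdot F(W+Y)\big],
\end{equation}
and
\begin{equation}\label{eq:ab2}
\E\|\alpha\|_{HS}^2\le\Big(\frac12+\frac1{16\kappa}\Big)\ell,\qquad\E|\beta|^2\le\ell .
\end{equation}
\end{proposition}

\begin{proof}
For $u\in\R^d$ set $m_u(y)=\min_{|t|\le1}p(y+tu)$ if $4\kappa|u|^2\le1$, and $m_u=0$ otherwise. Then $m_{-u}=m_u$, and the functions
\[
\chi_u(y)=\frac{m_u(y)}{p(y)},\qquad w_u(y)=\int_0^1\frac{m_u(y-tu)}{p(y)}\,dt
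\]
take values in $[0,1]$. If $4\kappa|u|^2\le1$ and $0\le t\le1$, then
\[
0\le\sqrt{p(y)}-\sqrt{m_u(y-tu)}\le\int_{-1-t}^{1-t}|u\cdot\nabla\sqrt p(y+su)|\,ds .
\]
Since $\int|u\cdot\nabla\sqrt p|^2=u^TI(Y)u/4$, the right-hand side has norm at most $\sqrt\kappa\,|u|$ in $L^2(dy)$. As for \eqref{eq:cut}, we deduce that for all $u$
\begin{equation}\label{eq:cut2}
\max\big(\E(1-\chi_u(Y))^2,\ \E(1-w_u(Y))^2\big)\le\min(1,4\kappa|u|^2).
\end{equation}

Fix $i\in A$ and write $U=U_i$. The pairs $(W,U)$ and $(W+U,-U)$ have the same law, so
\begin{align*}
-2\,\E[\chi_U(Y)\,U\cdot F(W+Y)]
&=\E\int m_U(y)\,U\cdot\big(F(W+U+y)-F(W+y)\big)\,dy\\
&=\E\int_0^1\!\!\int m_U(y)\,\langle UU^T,\nabla F(W+y+tU)\rangle\,dy\,dt\\
&=\E\big[w_U(Y)\,\langle UU^T,\nabla F(W+Y)\rangle\big].
\end{align*}
Also $\E[W\cdot F(W+Y)]=-\sum_{i\in A}\E[U_i\cdot F(W+Y)]$. This gives \eqref{eq:approx2} with
\[
\alpha=\Sigma-\frac12\sum_{i\in A}w_{U_i}(Y)U_iU_i^T,\qquad
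\beta=\sum_{i\in A}\big(1-\chi_{U_i}(Y)\big)U_i .
\]

Given $Y$, the terms of $\beta$ are independent and symmetric, so $\E|\beta|^2\le\ell$ by \eqref{eq:cut2}. Put $G_i=(1-w_{U_i}(Y))U_i$. As $\sum_{i\in A}\E[U_iU_i^T]=2\Sigma$, we have $\E[\alpha\mid Y]=\frac12\sum_{i\in A}\E[U_iG_i^T\mid Y]$. For any matrix $N$ with $\|N\|_{HS}=1$,
\[
\langle N,\E[\alpha\mid Y]\rangle^2\le\frac14\Big(\sum_{i\in A}\E|N^TU_i|^2\Big)\Big(\sum_{i\in A}\E[|G_i|^2\mid Y]\Big)\le\frac12\sum_{i\in A}\E[|G_i|^2\mid Y],
\]
because the first sum equals $2\tr(N^T\Sigma N)\le2$. Taking the supremum over $N$ and using \eqref{eq:cut2} gives $\E\|\E[\alpha\mid Y]\|_{HS}^2\le\ell/2$. Lastly, by conditional independence,
\[
\E\|\alpha-\E[\alpha\mid Y]\|_{HS}^2\le\frac14\sum_{i\in A}\E\big[|U_i|^4\,\mathbb I_{\{4\kappa|U_i|^2\le1\}}\big]\le\frac\ell{16\kappa}.\qedhere
\]
\end{proof}

\begin{theorem}[Berry--Esseen bound in Fisher information]\label{th:cont}
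Let $X_1,\dots,X_n$ be independent centered vectors in $\R^d$ with $\Cov(S)=\Id$. Suppose that $\{1,\dots,n\}$ has a partition $A_1,A_2,A_3$ with $I(S_{A_k})\preceq\kappa\,\Id$ for each $k$. Then
\[
J(S)\le3\kappa\Lambda(\kappa)\le96\,\kappa^2L_4,\qquad D(S)\le144\,\kappa L_4,\qquad d_{TV}(S,Z)\le9\sqrt{\kappa L_4}.
\]
\end{theorem}

\begin{proof}
The three group sums have covariance at least $\kappa^{-1}\Id$, so $\kappa\ge3$. Fix $k$, put $W=S_{A_k}$ and $\Sigma_k=\Cov(W)$, and call the other group sums $Y$ and $V$. For $\varepsilon>0$ and an independent $Z$, Proposition~\ref{pr:cont} applies to $W$ and $Y+\varepsilon Z$. Write $\ell_k$ for its $\ell$, and $S^\varepsilon=S+\varepsilon Z$.

Use \eqref{eq:approx2} for $F(\cdot+V)$, conditionally on $V$, and integrate the term containing $\alpha$ by parts in $V$. This gives
\[
\E\big[\langle\Sigma_k,\nabla F(S^\varepsilon)\rangle-W\cdot F(S^\varepsilon)\big]=\E\big[(\alpha\rho_V(V)+\beta)\cdot F(S^\varepsilon)\big].
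\]
The score $\rho_V(V)$ is centered and independent of $(\alpha,\beta)$, so \eqref{eq:ab2} yields
\[
\E|\alpha\rho_V(V)+\beta|^2\le\kappa\,\E\|\alpha\|_{HS}^2+\E|\beta|^2\le\Big(\frac\kappa2+\frac{17}{16}\Big)\ell_k\le\kappa\ell_k .
\]
Apply the Cauchy--Schwarz inequality, let $\varepsilon\to0$ and sum over $k$. Since $\sum_k\Sigma_k=\Id$ and $\sum_k\ell_k=\Lambda(\kappa)$,
\[
\big|\E[(\rho_S(S)-S)\cdot F(S)]\big|=\big|\E[\operatorname{div}F(S)-S\cdot F(S)]\big|\le\sqrt{3\kappa\Lambda(\kappa)}\;\|F(S)\|_2 .
\]
The fields $F$ are dense in $L^2$ of the law of $S$. Hence $J(S)\le3\kappa\Lambda(\kappa)$, and \eqref{eq:LL} completes the first claim.

For the second, let $S_t=\sqrt t\,S+\sqrt{1-t}\,Z$ with $0<t<1$. Write the Gaussian part as a sum of $3m$ i.i.d.\ Gaussian vectors and assign $m$ of them to each group. By \eqref{eq:stam}, the hypothesis holds for $S_t$ with the constant $\kappa_t=(t/\kappa+(1-t)/3)^{-1}$. The total fourth moment of the new summands tends to zero as $m\to\infty$, so $J(S_t)\le96\kappa_t^2t^2L_4$. By \eqref{eq:chain},
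\[
D(S)\le48L_4\int_0^1\kappa_t^2\,dt=144\,\kappa L_4,
\]
and $d_{TV}(S,Z)^2\le72\kappa L_4$.
\end{proof}

Note that the individual summands need not have densities. Only the three group sums do.

\section{Applications to Gaussian and Poisson targets}\label{sec:appli}

We first replace the hypothesis on the groups by one on the summands.

\begin{proposition}\label{pr:indiv}
Let $X_1,\dots,X_n$ be independent and centered in $\R^d$, with invertible covariances $\Sigma_i$ adding up to $\Id$, and with $I(X_i)\preceq\kappa_0\Sigma_i^{-1}$. Assume one of the following:
\begin{enumerate}
\item[(a)] every $\Sigma_i$ is a multiple of $\Id$, as is always the case for $d=1$;
\item[(b)] $\max_i\E|X_i|^2\le1/300$, as is always the case when $L_4\le10^{-5}$.
\end{enumerate}
Then $J(S)\le3456\,\kappa_0^2L_4$ and $D(S)\le864\,\kappa_0L_4$.
\end{proposition}

\begin{proof}
Necessarily $\kappa_0\ge1$. If there is a partition with $\Cov(S_{A_k})\succeq\Id/6$ for each $k$, then \eqref{eq:stam} allows $\kappa=6\kappa_0$ in Theorem~\ref{th:cont}, and we are done.

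In case (a), write $\Sigma_i=\sigma_i^2\Id$. If all $\sigma_i^2\le1/4$, assign the indices one at a time to a group of currently smallest variance. The three totals differ by at most $1/4$, so each is at least $1/6$. If some $\sigma_i^2>1/4$, then $L_4\ge d^2/16$, and \eqref{eq:stam} and \eqref{eq:chain} give $2D(S)\le J(S)\le d\kappa_0\le16\kappa_0L_4$.

In case (b) we use the extension of the Marcus--Spielman--Srivastava theorem \cite{MSS15} to arbitrary rank, due to Cohen and Br\"and\'en (see \cite{Br18,XXZ23}). It states that positive semidefinite matrices with sum $\Id$ and traces at most $\epsilon$ can be split into $r$ groups whose sums are at most $r^{-1}(1+\sqrt{r\epsilon})^2\,\Id$. For $r=3$ and $\epsilon=1/300$, each group sum is at most $(1.21/3)\Id$, and hence at least $(1-2.42/3)\Id\succeq\Id/6$.
\end{proof}

The truncated moment $\Lambda$ gives a Lindeberg--Feller theorem in Fisher information.

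\begin{proposition}
Let $(X_{n,i})$ be a triangular array of centered real variables, independent within rows, whose row sums $S_n$ have variance one. Suppose that $\max_i\Var(X_{n,i})\to0$ and that $\Var(X_{n,i})I(X_{n,i})\le\kappa_0$ for all $n,i$. Then $J(S_n)\to0$ if and only if $\sum_i\E[X_{n,i}^2\mathbb I_{\{|X_{n,i}|>\epsilon\}}]\to0$ for every $\epsilon>0$.
\end{proposition}

\begin{proof}
For large $n$, the previous proof gives a partition with $\kappa=6\kappa_0$. Since $|U_i|\le2\max(|X_i|,|X_i'|)$,
\[
\Lambda(\kappa)\le8\sum_i\E[X_{n,i}^2\min(1,16\kappa X_{n,i}^2)]\le128\kappa\epsilon^2+8\sum_i\E[X_{n,i}^2\mathbb I_{\{|X_{n,i}|>\epsilon\}}].
\]
This proves sufficiency. Conversely, $J(S_n)\to0$ implies asymptotic normality by \eqref{eq:chain}, and Feller's theorem applies.
\end{proof}

For i.i.d.\ summands the theorem can be applied to its own hypothesis, which removes the Fisher information from the constant.

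\begin{proposition}\label{pr:iid}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ and centered in $\R^d$, with identity covariance and $M=\E|\xi_1|^4<\infty$. Put $Z_n=(\xi_1+\dots+\xi_n)/\sqrt n$.
\begin{enumerate}
\item[(1)] If $I(Z_m)\preceq\kappa_0\Id$ for some $m$, then $J(Z_n)\le3456\,\kappa_0^2M/n$ for all $n\ge3m$.
\item[(2)] If $I(\xi_1)\preceq\kappa_0\Id$, then $J(Z_n)\le CM/n$ for all $n\ge C\kappa_0M\log^2(2\kappa_0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Choose three groups, each containing $\lfloor n/(3m)\rfloor\ge n/(6m)$ disjoint sets of $m$ indices. By \eqref{eq:stam}, Theorem~\ref{th:cont} applies with $\kappa=6\kappa_0$ and $L_4=M/n$.

(2) Let $m_j=3^j\lceil1152\,\kappa_0M\rceil$ and let $k_j$ be the largest eigenvalue of $I(Z_{m_j})$. Then $k_0\le\kappa_0$ by \eqref{eq:stam}, and $k_j\le1+J(Z_{m_j})$ since $I(Z_{m_j})\succeq\Id$. Theorem~\ref{th:cont}, with three equal groups and $\kappa=3k_j$, gives
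\[
k_{j+1}\le1+\frac{288\,k_j^2M}{m_j}\le1+\frac{k_j^2}{4\kappa_0}\le\max\Big(2,\frac{k_j^2}{2\kappa_0}\Big).
\]
By induction $k_j\le\max(2,\,2\kappa_0\,2^{-2^j})$. For the least $j$ with $2^j\ge\log_2(2\kappa_0)$ we get $k_j\le2$ and $m_j\le4m_0\log_2^2(2\kappa_0)$. Now apply (1) with $m=m_j$ and with $2$ in place of $\kappa_0$.
\end{proof}

We now return to the two functionals of \cite{LS12}. Let $X$ have mass function $q$ with support $\{0,\dots,N\}$, $1\le N\le\infty$, mean $\lambda$ and finite variance $\sigma^2$. Set
\[
\mathcal K_1(X)=\lambda\,\E\Big(\frac{(X+1)q(X+1)}{\lambda q(X)}-1\Big)^2,\qquad
\mathcal K_2(X)=\E\Big(\frac{\lambda q(X-1)}{q(X)}-X\Big)^2,
\]
the second only for $N=\infty$. Let $\eta_X(x)=x-(x+1)q(x+1)/q(x)$ and $\Delta^-f(x)=f(x)-f(x-1)$. For bounded $f$,
\begin{equation}\label{eq:eta}
\E[X\Delta^-f(X)]=\E[\eta_X(X)f(X)].
\end{equation}
If $\mathcal K_1(X)<\infty$, then $\eta_X(X)$ is square integrable, centered, and has covariance $\lambda$ with $X$. Projecting the two scores on linear functions gives, whenever the functional concerned is finite,
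\begin{equation}\label{eq:pyth}
\mathcal K_1(X)=\frac{(\sigma^2-\lambda)^2}{\lambda\sigma^2}+\lambda\Big\|\frac{\eta_X(X)}\lambda-\frac{X-\lambda}{\sigma^2}\Big\|_2^2,\qquad
\frac{\mathcal K_2(X)}\lambda=\frac{(\sigma^2-\lambda)^2}{\lambda\sigma^2}+\frac\lambda{\sigma^2}J_0(X).
\end{equation}

\begin{proposition}\label{pr:poisson}
Let the $X_i$ be i.i.d.\ with support $\{0,\dots,N\}$, $1\le N\le\infty$, mean $\mu$, variance $s^2$ and finite fourth moment. Put $\delta=(s^2-\mu)^2/(\mu s^2)$.
\begin{enumerate}
\item[(1)] If $\mathcal K_1(X_1)<\infty$, then $0\le\mathcal K_1(S)-\delta=O(1/n)$.
\item[(2)] If $N=\infty$ and $\mathcal K_2(X_1)<\infty$, then $0\le\mathcal K_2(S)/(n\mu)-\delta=O(1/n)$.
\end{enumerate}
The implied constants depend on the law of $X_1$.
\end{proposition}

\begin{proof}
Let $n\ge3$ and take three groups whose sizes differ by at most one. In case (2), $I_0(X_1)<\infty$. By Example~\ref{ex:theta}, Theorem~\ref{th:disc} applies with $\theta=0$ and $\kappa$ independent of $n$, and \eqref{eq:pyth} gives the claim.

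In case (1), call the group sums $W,Y,V$, in any order. The law of $X_1$ charges $0$ and $1$. By \eqref{eq:bern} and \eqref{eq:hell}, we may use Proposition~\ref{pr:disc} with $\theta=1$ and with $\gamma$ a constant multiple of $1/n$. Then $\ell=O(1)$, $\|\alpha\|_2=O(\sqrt n)$ and $\|\beta\|_2=O(1)$. Let $H$ be the sum of the variables $\eta_{X_i}(X_i)$ over the summands of $V$, so that $\|H\|_2=O(\sqrt n)$.

Conditionally on $V$, apply \eqref{eq:approx} to $Vf(\cdot+V-1)$. Then apply \eqref{eq:eta} to each summand of $V$ in the term containing $\alpha$. The result is
\begin{multline*}
\Var(W)\,\E[V\Delta^-f(S)]-\E[V]\,\E[(W-\E W)f(S)]\\
=\E\big[\big(\alpha H+\beta V+(V-\E V)(W-\E W)\big)f(S)\big].
\end{multline*}
Each of the three products on the right has independent factors and $L^2$ norm $O(n)$. Hence the numbers
\[
x_k=\frac{\E[S_{A_k}\Delta^-f(S)]}{\E S_{A_k}},\qquad y_k=\frac{\E[(S_{A_k}-\E S_{A_k})f(S)]}{\Var(S_{A_k})}
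\]
satisfy $|x_k-y_l|=O(1/n)\|f(S)\|_2$ for $k\ne l$. The same holds for $k=l$, by passing through $x_1,y_2,x_3,y_1$ and its permutations. Now $\E[S\Delta^-f(S)]/\E S$ is a convex combination of the $x_k$, and $\E[(S-\E S)f(S)]/\Var(S)$ is one of the $y_k$. By \eqref{eq:eta} and duality, the norm in \eqref{eq:pyth} is $O(1/n)$ for $X=S$. As $\lambda=n\mu$, the claim follows.
\end{proof}

\begin{remark}
When $s^2=\mu$, both normalized functionals tend to zero at rate $1/n$, whereas subadditivity only bounds them by a constant. Under the assumptions of (2), the inequality $d_{TV}(S,Po(\lambda))\le\sqrt{2\mathcal K_2(S)/(e\lambda)}$ of \cite{LS12} then gives the rate $n^{-1/2}$.
\end{remark}

Two examples, in the notation of Proposition~\ref{pr:iid}, show in what sense Theorem~\ref{th:cont} is sharp.

\begin{example}[Dimension and fourth moment]\label{ex:dim}
Let $0<\lambda\le1/d$. Let $\xi_1$ have independent coordinates, each distributed as $(\lambda^{-1/2}(P-\lambda)+G)/\sqrt2$, with $P\sim Po(\lambda)$ and $G$ an independent standard normal. Then $I(\xi_1)\preceq2\,\Id$, so Theorem~\ref{th:cont} applies to $Z_n$ with $\kappa=12$ for $n\ge3$. Also
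\[
M=d(d+2)+\frac d{4\lambda}\le\frac{4d}\lambda,\qquad\text{so that}\quad L_4\le\frac{4d}{\nu},\quad\nu=n\lambda .
\]
Suppose that $\nu\ge1$. At $\sqrt2$, the characteristic function of one coordinate of $Z_n$ equals
\[
\exp\big(\nu(e^{i/\sqrt\nu}-1-i/\sqrt\nu)-1/2\big).
\]
Its modulus is at least $1/e$, and its argument lies between $-1/(6\sqrt\nu)$ and $-1/(7\sqrt\nu)$. Testing against $\sin(\sqrt2\,x)$ shows that each coordinate is at total variation distance at least $c/\sqrt\nu$ from the standard normal. Since $D$ is additive over independent coordinates, \eqref{eq:chain} gives
\[
J(Z_n)\ge2D(Z_n)\ge cL_4 .
\]
For any two laws, $d_{TV}(P_1^{\otimes d},P_2^{\otimes d})\ge c\min(1,\sqrt d\,d_{TV}(P_1,P_2))$; see \cite{Ko25}. Hence also $d_{TV}(Z_n,Z)\ge c\min(1,\sqrt{L_4})$. The choice $\lambda=1/d$ gives $M\le4d^2$ and, for $n\ge\max(d,3)$, the orders $d^2/n$ and $\min(1,d/\sqrt n)$.
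\end{example}

\begin{example}[The exponent of $\kappa$]\label{ex:kappa}
Let $d=1$, $n\ge3$ and $\kappa_0=1+\pi^2n$. Take $\xi_1=\sqrt{1-1/\kappa_0}\,\epsilon+G/\sqrt{\kappa_0}$, with $\epsilon$ a fair sign and $G$ an independent standard normal. Then $I(\xi_1)\le\kappa_0$, Theorem~\ref{th:cont} applies with $\kappa=6\kappa_0$, and $L_4\le3/n\le33/\kappa_0$.

The variable $Z_n$ is the sum of a normal variable of variance $1/\kappa_0$ and an independent variable on a lattice $x_0+(2\pi/\omega)\Z$, where $\omega=\sqrt{\kappa_0}$. Therefore $\E\cos(\omega(Z_n-x_0))=e^{-1/2}$. The same expectation for $Z$ is at most $e^{-\kappa_0/2}$. Testing the score against $\sin(\omega(x-x_0))$ gives $I(Z_n)\ge\omega^2/e$. Thus
\[
J(Z_n)\ge\kappa_0/e-1,\qquad d_{TV}(Z_n,Z)\ge1/4,\qquad D(Z_n)\ge1/8 .
\]
Letting $n\to\infty$ shows that no exponent of $\kappa$ in \eqref{eq:main} can be lowered. It also shows that the dependence on $\kappa_0$ of the threshold in Proposition~\ref{pr:iid}(2) is sharp up to the logarithmic factor.
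\end{example}

\section{Final comments}

In \cite{LS12} a factorization of a Stein operator leads from an information distance to a probability metric. Identity \eqref{eq:fact} and its analog in $\R^d$ supply the preceding step, from moments to the information distance. In both, one group of summands is resampled, a second absorbs the resulting shift, and a third absorbs the remaining derivative.

Several questions remain. We do not know whether two groups suffice. The discrete theorem is proved in dimension one only. The argument does not capture the faster rates found in \cite{BCGa} when further cumulants vanish, and we have not tried to optimize the numerical constants. Finally, the minimum along a resampling step is available for any exchangeable pair, so it is natural to try it on dependent summands and on the compound Poisson functionals of \cite{BJKM10}.

\end{document}
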